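# A Short Proof of the Characterization of Relevance for Complete Verification in Incomplete Argumentation Frameworks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 2025 Xiong and Zhang characterized the uncertain attacks that are relevant to whether a set $S$ is a complete extension, for finite frameworks in which only attacks are uncertain. We give a short proof of their theorem. Once the arguments attacked by $S$ are deleted, $S$ is complete exactly when it is the set of sources of the remaining graph. Switching an attack that does not lie inside $S$ changes this graph by at most one edge or one vertex, and the theorem lists the ways in which such a change affects the sources. The same observation gives a self-contained proof that relevance for verification is decidable in polynomial time under admissible, stable and complete semantics, also when arguments are uncertain.

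**Keywords:** Abstract argumentation · Incomplete knowledge · Relevance · Complete semantics

## 1 Introduction

In Dung's *abstract argumentation frameworks* (AFs) [4], arguments and attacks form a directed graph, and a semantics selects certain sets of arguments as extensions. An *incomplete argumentation framework* (IAF) [2] marks some arguments and attacks as uncertain. Each way of deciding them produces an AF, called a *completion*.

A question about an IAF is *stable* if all completions answer it alike [6,8]. When it is not, one wants to know which uncertain elements can affect the answer. Odekerken et al. [8] formalized this as *relevance* for the justification of an argument, and Xiong and Zhang [10] carried the notion over to the verification of a set $S$. Their main theorem [10, Theorem 1] describes the relevant attacks under complete semantics when only attacks are uncertain. Their proof treats six assertions separately and follows the effect of an attack on admissibility and on defence in each. To deduce tractability, they import an algorithm for possible verification [2,5].

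This paper contributes (1) a shorter proof of that theorem, in which all six assertions are read off from the sources of one graph; and (2) a derivation from the same graph of the polynomial bound for admissible, stable and complete semantics on arbitrary finite IAFs. The characterization and the membership in $P$ are due to [10]. Our proofs use only the definitions.

Section 2 fixes notation. Section 3 proves the theorem and then the complexity bound. Section 4 compares the proof with earlier work, and Section 5 concludes.

## 2 Preliminaries

*Argumentation frameworks.* An AF is a finite directed graph $F$, possibly with loops, whose vertices are *arguments* and whose edges are *attacks*. For a set $S$ of arguments, $S_F^+$ is the set of arguments attacked by a member of $S$, and $S_F^-$ is the set of arguments attacking a member of $S$. The set $S$ is *conflict-free* if $S\cap S_F^+=\emptyset$. It *defends* $v$ if $\{v\}_F^-\subseteq S_F^+$, and $\Gamma_F(S)$ is the set of arguments it defends.

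**Definition 1 (Semantics [4]).** A conflict-free set $S$ of arguments of $F$ is *admissible* if $S\subseteq\Gamma_F(S)$, *complete* if $S=\Gamma_F(S)$, and *stable* if it attacks every other argument. We write $S\in\mathtt{ad}(F)$, $S\in\mathtt{co}(F)$ and $S\in\mathtt{st}(F)$, respectively.

**Definition 2 (IAF [2]).** An IAF $I=\langle\mathcal A,\mathcal A^?,\mathcal R,\mathcal R^?\rangle$ consists of disjoint finite sets of certain and uncertain arguments, and disjoint sets of certain and uncertain attacks among them. It is an *AtIAF* if $\mathcal A^?=\emptyset$. A *choice* $C\subseteq\mathcal A^?\cup\mathcal R^?$ determines the *completion* $I[C]$. Its arguments are the certain and the chosen ones, and its attacks are the certain and the chosen ones with both endpoints present.

As in [10], a set containing an absent argument is not an extension. For $X\subseteq\mathcal R^?$, the IAF $I+X$ makes the attacks in $X$ certain, and $I-X$ discards them. We also use the following notation from [10]:

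- $S_I^+$ is the set of targets of certain attacks from $S$;
- $S_I^-$ is the set of arguments with a certain attack on $S$;
- $S_I^\sim$ is the set of arguments that receive no attack in $\mathcal R\cup\mathcal R^?$ from $S$;
- $PosVer_{\mathtt{co}}(I,S)$ is true iff $S$ is complete in some completion of $I$.

## 3 Relevance for Stability of Verification

### 3.1 Definitions and the residual graph

**Definition 3 (Relevance [10]).** Let $e$ be an uncertain element of $I$, and let $\sigma$ be a semantics. Addition of $e$ is *$\sigma$-true-relevant* for $S$, written $e\in RE^+(I,S,\sigma\text{-}true)$, if some choice $C$ satisfies
$$S\in\sigma(I[C\cup\{e\}])\quad\text{and}\quad S\notin\sigma(I[C\setminus\{e\}]).$$
Relevance of removal, written $e\in RE^-(I,S,\sigma\text{-}true)$, is defined by interchanging the two completions. An action is *$\sigma$-false-relevant* iff the opposite action is $\sigma$-true-relevant.

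In [10] this is phrased with a partial completion whose only undecided element is $e$. Deciding all other elements amounts to fixing $C\setminus\{e\}$, so the formulations agree.

Fix $S$. Call an argument *out* in $F$ if it belongs to $S_F^+$. The *residual graph* $G_F$ is obtained from $F$ by deleting the out arguments. A *source* is a vertex with no incoming edge, where a loop counts as incoming. The following lemma is a variant of the reduct characterization of complete extensions in [1].

**Lemma 1.** *A set $S$ of arguments of $F$ is complete iff it is the set of sources of $G_F$.*

*Proof.* The sources of $G_F$ are the arguments that are not out and have only out attackers, so they form the set $\Gamma_F(S)\setminus S_F^+$. Either side of the equivalence implies that $S$ is conflict-free. A conflict-free set defends no argument that it attacks, so the set of sources is then $\Gamma_F(S)$. ∎

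Call $F$ *good* if $S\in\mathtt{co}(F)$, and let $L_F(v)=\{v\}_F^-\setminus S_F^+$ be the set of attackers of $v$ that are not out. In a good $F$ no member of $S$ is out, which has two consequences.

**(a)** Suppose we add or remove attacks that each have an out endpoint, leaving every out argument attacked by $S$. Then the out arguments and $G_F$ do not change, so the result is good. Indeed, a new attack from $S$ must have a target that is already out.

**(b)** For $c\notin S$, we have $L_F(v)=\{c\}$ iff $(c,v)$ is the only edge of $G_F$ into $v$. Indeed, if $v$ is out then $L_F(v)$ meets $S$, and otherwise $L_F(v)$ is the set of attackers of $v$ in $G_F$.

### 3.2 Characterization under complete semantics

In this subsection $I=\langle\mathcal A,\emptyset,\mathcal R,\mathcal R^?\rangle$ is an AtIAF, $S\subseteq\mathcal A$, and completions are identified with their sets of attacks. We abbreviate $RE^\pm(I,S,\mathtt{co}\text{-}true)$ to $RE^\pm$. The theorem is stated in terms of the following test from [10].

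> **Algorithm 1:** $OutRel(I,S,(c,v))$, for $(c,v)\in\mathcal R\cup\mathcal R^?$ with $v\notin S$ and $(v,v)\notin\mathcal R$.
>
> 1. Let $B=\{v\}_I^-\setminus\{c\}$. If $B\cap S_I^\sim\ne\emptyset$, return false.
> 2. Let $I_1=I+\{(s,u)\in\mathcal R^?\mid s\in S,\ u\in B\}-\{(u,v)\in\mathcal R^?\mid u\ne c\}$.
> 3. Return $PosVer_{\mathtt{co}}(I_1,S)$.

The two sets in line 2 are disjoint because $v\notin B$.

**Lemma 2 (cf. [10, Lemma 1]).** *On such an input, $OutRel(I,S,(c,v))$ is true iff $L_F(v)=\{c\}$ for some good completion $F$ of $I$.*

*Proof.* (⇒) Take a good completion $F$ of $I_1$. Every attacker of $v$ other than $c$ lies in $B$, and is therefore out by lines 1 and 2. Since $S$ does not defend $v$, we get $L_F(v)=\{c\}$.

(⇐) Every attacker of $v$ in $F$ other than $c$ is out, so line 1 does not reject. Carrying out line 2 on $F$ only adds attacks on out arguments and removes attacks from out arguments. By (a), the result is a good completion of $I_1$. ∎

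We now prove [10, Theorem 1]. The hypothesis made there, that the status of $S$ is not yet stable, is not needed.

**Theorem 1.** *Let $I$ be an AtIAF, let $S\subseteq\mathcal A$, and let $r=(a,b)\in\mathcal R^?$ with $a\notin S$ or $b\notin S$.*

1. *If $a,b\notin S$, then*
   - *$r\in RE^+$ iff $(b,b)\notin\mathcal R$ and $OutRel(I,S,r)$ is true;*
   - *$r\notin RE^-$.*
2. *If $a\notin S$ and $b\in S$, then*
   - *$r\notin RE^+$;*
   - *$r\in RE^-$ iff $a\notin S_I^+$ and $PosVer_{\mathtt{co}}(I-\{(s,a)\in\mathcal R^?\mid s\in S\},S)$ is true.*
3. *If $a\in S$ and $b\notin S$, then*
   - *$r\in RE^+$ iff (i) $(b,b)\notin\mathcal R$ and $OutRel(I,S,r)$ is true, or (ii) $S\not\subseteq\{b\}_I^\sim$, $b\notin S_I^+$ and $PosVer_{\mathtt{co}}(I+\{r\},S)$ is true;*
   - *$r\in RE^-$ iff some $v\in\mathcal A\setminus(S\cup\{b\})$ has $(b,v)\in\mathcal R\cup\mathcal R^?$, $(v,v)\notin\mathcal R$ and $OutRel(I,S,(b,v))$ true.*

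*Proof.* By Lemma 1, $r\in RE^+$ iff removing $r$ from some good completion $F$ changes the sources of $G_F$. Likewise, $r\in RE^-$ iff adding $r$ to some good $F$ changes them.

If $a\notin S$, switching $r$ preserves the out arguments, so it affects at most the edge $r$ of $G_F$. If $a\in S$, then $r$ is never an edge of a residual graph, and switching it affects only whether $b$ is a vertex. Table 1 lists the four possible changes, with their evident effect on the sources of a directed graph.

**Table 1.** The possible changes to the residual graph.

| Attacker | Action on $F$ | Change to $G_F$, if any | The sources change iff |
|---|---|---|---|
| $a\notin S$ | remove $r$ | delete the edge $r$ | it was the only edge into $b$ |
| $a\notin S$ | add $r$ | insert the edge $r$ | $b$ was a source |
| $a\in S$ | add $r$ | delete the non-source $b$ | $(b,v)$ was the only edge into some $v\ne b$ |
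| $a\in S$ | remove $r$ | insert the vertex $b$ | $b$ becomes a source or has an edge to an old source |

It remains to say when each condition is met by some good $F$.

*Deleting an edge.* If $r$ is the only edge into $b$, then $b$ is not a source, so $b\notin S$. Also $(b,b)\notin\mathcal R$, since a certain loop would be a second edge into $b$. Now (b) and Lemma 2 give the first assertions of (1) and (2).

*Inserting an edge.* The condition says that $b\in S$ and $a$ is not out, which in a good $F$ already forces $r\notin F$. No completion has $a$ not out if $a\in S_I^+$. Otherwise the completions with $a$ not out are those of $I-\{(s,a)\in\mathcal R^?\mid s\in S\}$. This gives the second assertions of (1) and (2).

*Deleting a vertex.* If $(b,v)$ is the only edge into $v\ne b$, then $v\notin S$ and $v$ has no loop. Moreover $b$ is not out, which already forces $r\notin F$. Now (b) and Lemma 2 give the second assertion of (3).

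*Inserting a vertex.* Removing $r$ inserts $b$ iff $a$ is the only attacker of $b$ in $S$. So the condition says that

- (i′) $L_F(b)=\{a\}$ and $(b,b)\notin F$, or
- (ii′) $a$ is the only attacker of $b$ in $S$, and $b$ attacks $S$.

Both force $r\in F$. In a good completion containing $r$, the argument $b$ is out, so by (a) the other uncertain attacks at $b$ can be decided freely. In particular, a loop at $b$ can be removed iff it is not certain, so by Lemma 2 some good $F$ satisfies (i′) iff (i) holds. Similarly, the other attacks from $S$ on $b$ can be removed iff $b\notin S_I^+$, and an attack from $b$ on $S$ can be included iff $S\not\subseteq\{b\}_I^\sim$. So some good $F$ satisfies (ii′) iff (ii) holds. This is the first assertion of (3). ∎

**Example 1.** Consider the IAF of [10, Example 3], with arguments $a,b,c$, certain attacks $(b,b),(b,c)$ and uncertain attacks $(a,b),(b,a),(a,c)$. Let $S=\{a\}$ and $r=(a,b)$. With no uncertain attack present, $a$ is the only source. Adding $r$ deletes $b$ and makes $c$ a source, so $r\in RE^-$. With all three present, the residual graph is the single vertex $a$. Removing $r$ inserts $b$ together with an edge into $a$, so $r\in RE^+$ as well.

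### 3.3 Complexity analysis of relevance

Let $n$ and $m$ be the numbers of arguments and attacks, certain or uncertain. Possible verification is known to be tractable [2,5]. Lemma 1 gives a direct proof, which keeps the complexity bound self-contained.

**Proposition 1.** *For an AtIAF $I$ and $S\subseteq\mathcal A$, $PosVer_{\mathtt{co}}(I,S)$ is decidable in time $O(n+m)$.*

*Proof.* Start from $\mathcal A\setminus(S\cup S_I^+\cup S_I^-)$, and repeatedly discard any argument that receives no attack in $\mathcal R\cup\mathcal R^?$ from a remaining argument. With in-degree counters this takes linear time. Let $U$ be what remains. We claim that a good completion exists iff $\mathcal R$ has no attack inside $S$ and $S_I^\sim\subseteq S\cup U$.

(⇒) Let $F$ be good, so that $S$ is conflict-free, and let $W$ be the set of non-sources of $G_F$. Then $W$ avoids $S\cup S_I^+\cup S_I^-$. Each member of $W$ has an attacker in $W$, because no edge of $G_F$ leaves $S$. Hence no member of $W$ is ever discarded. As no member of $S_I^\sim$ is out, $S_I^\sim\subseteq S\cup W\subseteq S\cup U$.

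(⇐) Choose the uncertain attacks inside $U$ and those from $S$ to $\mathcal A\setminus(S\cup U)$. The residual graph then has vertex set $S\cup U$. Every member of $U$ has an incoming edge and no member of $S$ has one, so the completion is good. ∎

**Corollary 1 (cf. [10, Corollary 3]).** *Let $\sigma\in\{\mathtt{ad},\mathtt{st},\mathtt{co}\}$. Given a finite IAF, a set $S$ and an uncertain argument or attack $e$, one can decide in time $O(n(n+m))$ whether addition or removal of $e$ is $\sigma$-true-relevant, and likewise $\sigma$-false-relevant.*

*Proof.* By Definition 3 it suffices to treat true-relevance.

*Complete semantics on AtIAFs.* An uncertain attack inside $S$ is never in $RE^+$, and it is in $RE^-$ iff a good completion exists. For any other uncertain attack, Theorem 1 needs $O(n)$ applications of Proposition 1, each on an input built in linear time.

*Uncertain arguments.* We use the construction that [10] takes from [7]. Make all arguments certain, add a new argument $w$ to the framework and to $S$, and add an uncertain attack $(w,x)$ for each $x\in\mathcal A^?$. Match choices by keeping the decisions on $\mathcal R^?$ and choosing $(w,x)$ exactly when $x$ is not chosen. If a member of $S$ is absent, neither set is complete. Otherwise the new residual graph is the old one plus the isolated vertex $w$. By Lemma 1, matched choices give the same status. So relevance of attacks is preserved, and adding or removing $x$ corresponds to removing or adding $(w,x)$, respectively.

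*Admissible semantics.* Add a certain argument $z$ with certain attacks on itself and on every argument outside $S$. This does not affect admissibility of $S$, and $S$ now defends nothing outside $S$. So for every choice, $S$ is admissible in the old completion iff it is complete in the new one.

*Stable semantics.* A set $S$ is stable iff it is the vertex set of $G_F$. Attacks from outside $S$ do not affect this, so they are irrelevant and we discard them. Every residual graph is then edgeless, and by Lemma 1 the set $S$ is stable iff it is complete.

Each of these transformations takes linear time and adds at most one argument and $O(n)$ attacks. ∎

## 4 Related Work and Discussion

Theorem 1, Algorithm 1 and the statement of Lemma 2 are due to Xiong and Zhang [10], whose proof is the only earlier one known to us. They prove the four equivalences of the theorem one direction at a time, and the two negative assertions separately. Here a single condition replaces the separate checks of admissibility and defence, and each row of Table 1 is an equivalence, so both directions and the negative assertions come together. The modifications of completions in Lemma 2 and in (ii′) are essentially those of [10]. They need no individual verification here, since they touch only deleted vertices. Corollary 1 also avoids the separate analyses of admissible and stable semantics in [10, Propositions 3 and 4], though it does not restate the explicit criteria given there.

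We claim no novelty for Lemma 1 itself. Baumann, Brewka and Ulbricht [1] describe complete extensions through the *reduct*, which deletes both $S$ and $S_F^+$. The lemma can also be read as a description of Caminada's complete labellings [3]. Keeping $S$ in the graph is what lets conflict-freeness, admissibility and closure under defence be expressed by one condition on sources. The effect of switching one attack in a fixed AF is studied by Rienstra et al. [9], whereas relevance also quantifies over the completions of an IAF. The procedure in Proposition 1 is in the spirit of the iterative construction of a witnessing completion in [2].

We do not treat grounded semantics, preferred semantics or the strong relevance of [10]. For grounded semantics the residual graph carries too little information. To use an example from [10], let $a$ attack $b$ and let $S=\{a\}$. The residual graph is the single vertex $a$ whether or not $b$ attacks back, but $S$ is the grounded extension only when it does not.

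## 5 Conclusions

A set is complete exactly when it is the set of sources of its residual graph. The characterization of relevant attacks in AtIAFs under complete semantics then reduces to inserting or deleting one edge or one vertex. The same description yields a polynomial-time test for relevance in finite IAFs under admissible, stable and complete semantics.
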